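# Globally Monotone Weighted-Newton Methods of Optimal Order in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how high the order of a weighted-Newton method can be if it is to keep the monotone convergence of Newton's method. Consider fixed point problems whose first $q\ge2$ derivatives are nonnegative, and deterministic steps that use one function value and $m$ derivative values, one of them at the current point. If such a step never passes the least solution, its order is at most $\min(q,2m)$, even on the real line. We attain this bound with explicit methods $W_p$ of every order $p\ge2$, which need $\lceil p/2\rceil$ derivative values and at most two factorizations.

In a Banach space with a regular cone, if the first $p$ derivatives are positive between a subsolution and a supersolution, the iterates of $W_p$ increase from the subsolution to the least solution and never fall behind Newton's. If, in addition, the $p$-th derivative is increasing and the supersolution has a margin measured by $\theta<1$, the error after $n$ steps is at most $\theta^{p^n}$ times the initial gap. In an arbitrary Banach space the methods obey a majorant principle. For analytic maps they converge under Newton's sharp condition $\alpha\le3-2\sqrt2$, for every $p$.

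**Mathematics Subject Classification:** 65J15, 65H10, 47H07

**Keywords:** Weighted-Newton method, Monotone convergence, Order barrier, Majorant principle, Banach spaces

## 1 Introduction

Consider the equation $f(x)=0$, where $f$ maps an open subset $\Omega$ of a real Banach space $E$ into $E$. Ouarit, Souissi and Ziani [17] study the weighted-Newton iterations

$$x^{n+1}=x^n-f'(x^n)^{-1}G(x^n)f(x^n). \tag{1}$$

They give conditions on the weight $G$ for a prescribed local order, and construct families of orders three and four. Their weights are built from values of $f'$, so a step needs only one value of $f$.

Newton's method, $G=I$, offers more than a local order, because two theorems guarantee its convergence from a given starting point. One is Kantorovich's majorant principle [13]. The other is monotone convergence for order-convex problems [16, 20], which underlies the solution of positive polynomial systems [6, 7]. We ask how far the order of (1) can be raised without losing these guarantees.

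**Remark 1.1** There is reason to expect a barrier. High order comes from cancellation, and already Jarratt's fourth order method inverts the signed combination $3f'(y)-f'(x)$. In the analogous problem for differential equations, explicit Runge–Kutta methods with a positive radius of absolute monotonicity have order at most four [14].

For each $p\ge2$ we construct a method $W_p$ of type (1). It uses one value of $f$, $\lceil p/2\rceil$ values of $f'$, and as many linear solves, with at most two different operators. We prove the following.

1. **Monotone convergence** (Theorem 4.1). Let $E$ have a regular cone and $f=I-\varphi$, with $\varphi',\dots,\varphi^{(p)}$ positive between a subsolution $x^0$ and a supersolution. Then $W_p$ increases to the least solution and is never behind Newton's method. The solution may be singular; linear systems are solved by their least nonnegative solutions.
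2. **Order $p$ from the first step** (Theorem 4.2). If also $\varphi^{(p)}$ is increasing, and the supersolution survives multiplication of the initial residual by $1/\theta$, the error is at most $\theta^{p^n}$ times the initial gap.
3. **Majorant principle** (Theorem 5.1). In any Banach space, a scalar majorant for $f'',\dots,f^{(p)}$ majorizes the iterates of $W_p$.
4. **The exact barrier** (Theorem 6.1). On problems with $q\ge2$ nonnegative derivatives, consider deterministic steps that use $f(x)$, $f'(x)$ and $m-1$ further values of $f'$, and never pass the least solution. Their largest possible order is exactly $\min(q,2m)$.

The methods $W_2$, $W_3$ and $W_4$ are Newton's method, the midpoint method [9, 11] and Jarratt's method [1, 12]. Other fourth order weights appear in [17, 18]. The closest earlier construction of arbitrary order is due to Brent [2], who reached order $2m$ with one function value and $m$ derivative values for scalar equations. Meersman [15] showed that this order is optimal. These results are local, as are the recent order bounds in [3, 4]. By comparison with [2, 15], monotonicity costs no order when $q\ge2m$.

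Global results of higher order are known for methods that use other information. Guo [10] proved monotone convergence of the Newton–Shamanskii method, which takes several function values per step, for M-matrix Riccati equations. Wang [21] extended the sharp form [22] of Smale's criterion [19] to the Halley family, which uses higher derivatives.

Our tools are Gauss-type quadrature, which also lies behind [2], and the chain rule for divided differences of Floater and Lyche [8]. The main new step is an exact formula for the residual after one iteration, as a combination of derivatives of $f$ with nonnegative coefficients.

Section 2 develops the positivity lemmas, and section 3 constructs the methods and their residual formulas. Sections 4 and 5 treat monotone convergence and majorants. Section 6 proves the barrier, and section 7 gives costs and examples. All statements concern exact arithmetic.

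## 2 A positivity framework for weighted-Newton methods

We first fix the notation. Let $p\ge2$, $m=\lceil p/2\rceil$ and $\epsilon=2m-p\in\{0,1\}$. Choose nodes $0=c_1<c_2<\dots<c_m<1$ as follows.

- If $p$ is even, they are the nodes of the $m$-point Radau rule on $[0,1]$ with fixed node $0$.
- If $p$ is odd, $c_2,\dots,c_m$ are the nodes of the $(m-1)$-point Gauss–Legendre rule on $[0,1]$.

Put $\omega_0=1$ and, for $1\le j\le k\le m$,

$$\omega_k(t)=\prod_{i=1}^k(t-c_i),\qquad \psi_k=\frac{\omega_k}{\omega_k(1)},\qquad w_{kj}=\int_0^1\frac{\omega_k(t)\,dt}{(t-c_j)\,\omega_k'(c_j)}.$$

Write $w_j=w_{mj}$. Classically [5], the rule with nodes $c_j$ and weights $w_j$ is exact for polynomials of degree at most $p-2$. Its weights are nonnegative, and $w_1=0$ when $p$ is odd.

For a vector-valued function $g$ of class $C^1$ near the points $c_1,\dots,c_m,1$, the sum

$$Q_kg=\sum_{j=1}^kw_{kj}\,g'(c_j)$$

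approximates $g(1)-g(0)$. Square brackets denote divided differences. Let $\tau_0,\dots,\tau_p$ be the sequence

$$c_1,\dots,c_m,\ c_1,\dots,c_m,\ 1,$$

with its first entry deleted if $p$ is odd. Any $m$ consecutive entries of this sequence are distinct.

**Lemma 2.1** *Let $\kappa=\omega_m(1)^2$.*

*(a) We have $g(1)-g(0)-Q_mg=\kappa\,g[\tau_0,\dots,\tau_p]$.*

*(b) For $1\le k<m$ there is $\mu_k\ge0$ such that*

$$Q_{k+1}g-Q_kg=\mu_k\sum_{i=1}^{k+1}g[c_1,\dots,c_{k+1},c_i].$$

*(c) For $0\le i<k\le m$, let $b_{ki}=\sum_{j=1}^kw_{kj}\psi_k'(c_j)\,\omega_i(c_j)$. Then $b_{k0}=1$, $b_{ki}\ge0$ and $b_{mi}\le\omega_i(1)$.*

**Proof.** (a) The left side involves only the Hermite data of $g$ at $\tau_0,\dots,\tau_p$, and it vanishes on polynomials of degree less than $p$. It is therefore a multiple of the divided difference. The node polynomial is $(t-1)\,t^{-\epsilon}\omega_m(t)^2$. Comparing the coefficients of $g(1)$ identifies the multiple as $\kappa$. Comparing those of $g'(c_j)$ gives

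$$w_j=\frac{\kappa\,c_j^{\epsilon}}{(1-c_j)\,\omega_m'(c_j)^2}, \tag{2}$$

with the convention $0^0=1$.

(b) Newton's interpolation formula gives $Q_{k+1}g-Q_kg=\mu_k\,g'[c_1,\dots,c_{k+1}]$ with $\mu_k=\int_0^1\omega_k$. Since $k\le m-1\le p-2$, we have $\mu_k=\sum_{l>k}w_l\,\omega_k(c_l)\ge0$. Differentiating $g[c_1+s,\dots,c_{k+1}+s]$ at $s=0$ shows that $g'[c_1,\dots,c_{k+1}]$ equals the stated sum.

(c) The $k$-point rule integrates $\psi_k'$ exactly, so $b_{k0}=1$. Apply the $m$-point rule to the polynomial $\omega_k(t)/(t-c_j)$, where $j\le k$. This gives

$$w_{kj}\,\omega_k'(c_j)=w_j\,\omega_k'(c_j)+\sum_{l>k}w_l\frac{\omega_k(c_l)}{c_l-c_j}\ \ge\ w_j\,\omega_k'(c_j).$$

Set $\rho(t)=t^\epsilon(1-t)^{-1}\prod_{l>k}(c_l-t)^{-2}$. As $\omega_i(c_j)\ge0$, formula (2) yields

$$\omega_k(1)\,b_{ki}\ \ge\ \kappa\sum_{j=1}^k\frac{\omega_i(c_j)\rho(c_j)}{\omega_k'(c_j)}=\kappa\,(\omega_i\rho)[c_1,\dots,c_k]=\kappa\,\rho[c_{i+1},\dots,c_k].$$

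All derivatives of $\rho$ are nonnegative on $[0,c_k]$, so $b_{ki}\ge0$.

Finally, $\psi_m$ vanishes at every $c_j$, so $b_{mi}=Q_m(\psi_m\omega_i)$. By (a),

$$\omega_i(1)-b_{mi}=\kappa\,(\psi_m\omega_i)[\tau_0,\dots,\tau_p].$$

This is nonnegative, because $\psi_m\omega_i$ has degree at most $p$ and a positive leading coefficient. ∎

For a map $F$ of class $C^j$ near the convex hull of $u_0,\dots,u_j$, define the $j$-linear map

$$F[u_0,\dots,u_j]=\int F^{(j)}(s_0u_0+\dots+s_ju_j)\,ds_1\cdots ds_j,$$

where the integral is over the simplex $s_i\ge0$, $\sum s_i=1$. The next lemma is the vector form of a chain rule from [8].

**Lemma 2.2** *Let $F$ be a $C^r$ map from $\Omega$ to a Banach space, $r\ge1$, and let $Y$ be a polynomial curve in $E$. Let $t_0,\dots,t_r$ be real numbers, none occurring more than twice, such that the convex hull of the points $Y(t_i)$ lies in $\Omega$. Then*

$$(F\circ Y)[t_0,\dots,t_r]=\sum_{j=1}^r\ \sum_{0=i_0<\dots<i_j=r}F[Y(t_{i_0}),\dots,Y(t_{i_j})]\,(Y_{i_0i_1},\dots,Y_{i_{j-1}i_j}), \tag{3}$$

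*where $Y_{ab}=Y[t_a,t_{a+1},\dots,t_b]$.*

**Proof.** The fundamental theorem of calculus gives

$$F[u_0,\dots,u_{j-1},v]-F[u_0,\dots,u_{j-1},u]=F[u_0,\dots,u_{j-1},u,v](\cdot,\dots,\cdot,v-u).$$

Suppose first that the $t_i$ are distinct. The case $j=0$ of this identity is (3) for $r=1$.

Assume (3) for $r$, and regard its last node as a variable $t$. Each term has the form $M(t)v(t)$, where $v(t)$ is the last argument. We use

$$(Mv)[t_r,t]=M(t)\,v[t_r,t]+M[t_r,t]\,v(t_r)$$

with $t=t_{r+1}$. The first summand gives the chains that skip the index $r$. By the identity above, the second gives the chains that contain it. This proves (3) for $r+1$.

Double nodes follow by continuity, since the compact convex hull has a convex neighbourhood in $\Omega$. ∎

Given $x\in E$ and increments $d_1,\dots,d_k\in E$, with $0\le k\le m$, we set

$$Y_k(t)=x+\sum_{l=1}^k\psi_l(t)\,d_l,\qquad \Pi_k=\Big\{x+\sum_{l=1}^ks_ld_l:\ 0\le s_l\le1\Big\}.$$

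On the set $C=\{c_1,\dots,c_m,1\}$ we have $0\le\psi_l\le1$, so $Y_k(C)\subset\Pi_k$. Between the nodes the curve may leave $\Pi_k$, but $f$ is never needed there.

**Definition 2.3** A *positive form of weight $\nu$* is a finite sum of terms

$$\int_{[0,1]^k}f^{(j)}\Big(x+\sum_ls_ld_l\Big)(d_{l_1},\dots,d_{l_j})\,d\eta(s),\qquad 2\le j\le p,\quad l_1+\dots+l_j\ge\nu. \tag{4}$$

Here $\eta$ is a finite nonnegative measure. The measures and indices must not depend on $E$, $f$, $x$ or the increments. An *operator-valued positive form* is defined in the same way, with the last argument left free and no condition on the weight. The empty sum is allowed.

**Lemma 2.4** *Let $f\in C^p(\Omega)$, $\Pi_k\subset\Omega$ and $t_0,\dots,t_r\in C$.*

*(a) Suppose that $k<r\le p$, that no node occurs more than twice, and that any $k$ consecutive nodes are distinct. Then $(f\circ Y_k)[t_0,\dots,t_r]$ is a positive form of weight $r$.*

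*(b) If $1\le r\le p-1$ and the nodes are distinct, then $(f'\circ Y_k)[t_0,\dots,t_r]$ is an operator-valued positive form.*

**Proof.** We claim that $\omega_l[S]\ge0$ for every nonempty subset $S$ of $C$. Let $S_0=S\cap\{c_1,\dots,c_l\}$. If $S=S_0$, the divided difference is zero. Otherwise it equals $\pi[S\setminus S_0]$, where $\pi=\omega_l/\prod_{c\in S_0}(t-c)$. The points of $S\setminus S_0$ lie to the right of all zeros of the monic polynomial $\pi$. There $\pi$ and all its derivatives are nonnegative, which proves the claim.

Consequently, a divided difference of $Y_k$ of order $a\ge1$ on distinct nodes of $C$ is a nonnegative combination of the $d_l$ with $l\ge a$. The same holds on arbitrary nodes if $a\ge k$, because the divided difference is then $d_k/\omega_k(1)$ or $0$.

Under the hypotheses of either part, every factor $Y_{ab}$ in (3) is of one of these two kinds. Their orders add up to $r$, and all derivatives are evaluated in $\Pi_k$. Expanding by multilinearity gives terms of type (4). In (a), the term $j=1$ vanishes because $r>k$. In (b), we take $F=f'$, so the derivatives of $f$ have orders between $2$ and $r+1\le p$. ∎

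The ordering of the nodes is essential here. If equal nodes were adjacent, formula (3) would contain the tangents $Y_k'(c_j)$, whose coefficients have both signs. The ordering $\tau_0,\dots,\tau_p$ avoids them.

## 3 Generating weighted-Newton methods of arbitrary order

We now define one step $x\mapsto x^+$ of the method $W_p$. It builds a curve from $x$ towards the solution, one degree at a time. For $k=1,\dots,m$, compute

$$\begin{cases}
y_k=Y_{k-1}(c_k),\\[2pt]
r_k=f(x)+\displaystyle\sum_{j=1}^kw_{kj}\,f'(y_j)\,Y_{k-1}'(c_j),\\[2pt]
A_kd_k=-r_k,
\end{cases} \tag{5}$$

where

$$A_k=f'(x)\quad(k<m),\qquad A_m=B_m,\qquad B_k=\sum_{j=1}^kw_{kj}\,\psi_k'(c_j)\,f'(y_j). \tag{6}$$

We write $z_k=Y_k(1)=x+d_1+\dots+d_k$ and set $x^+=z_m$.

Since $\psi_l(c_j)=0$ for $l\ge j$, every later curve passes through the points already used: $Y_k(c_j)=y_j$ for $j\le k+1$. In particular $y_1=x$ and $r_k=f(x)+Q_k(f\circ Y_{k-1})$.

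Once the operators $f'(y_j)$ are known, (5) is linear in $f(x)$. Hence, when the $A_k$ are invertible, $W_p$ has the form (1), with a weight that is a rational expression in $f'(y_1),\dots,f'(y_m)$. The method does not change if $f$ is multiplied on the left by an invertible operator.

**Theorem 3.1** *Let $f\in C^p(\Omega)$ and $1\le k\le m$. Suppose that $d_1,\dots,d_{k-1}$ satisfy (5) and that $\Pi_{k-1}\subset\Omega$. Then:*

*(i) $r_1=f(x)$, and for $k\ge2$ the vector $r_k$ is a positive form of weight $k$;*

*(ii) $f(z_{k-1})-r_k$ is a positive form;*

*(iii) $A_k-f'(x)$ and $f'(z_{k-1})-A_k$ are operator-valued positive forms.*

*These forms involve only $d_1,\dots,d_{k-1}$. If all of $d_1,\dots,d_m$ satisfy (5) and $\Pi_m\subset\Omega$, then*

$$f(x^+)=\kappa\,(f\circ Y_m)[\tau_0,\dots,\tau_p], \tag{7}$$

*and this is a positive form of weight $p$.*

**Proof.** We begin with three facts, valid whenever the boxes $\Pi_l$ involved lie in $\Omega$.

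First, let $l\le i<m$ with $i\ge1$. In Lemma 2.1(b), arrange the nodes of each divided difference so that the repeated one comes first and last. Lemma 2.4(a) then shows that

$$(Q_{i+1}-Q_i)(f\circ Y_l)\ \text{ is a positive form of weight } i+1. \tag{8}$$

Second, let $H_i=(f'\circ Y_{l-1})[c_1,\dots,c_{i+1}]$ for $0\le i<l$. Newton's interpolation formula gives $f'(y_j)=\sum_{i<l}\omega_i(c_j)H_i$ for $j\le l$. Therefore

$$B_l=f'(x)+\sum_{i=1}^{l-1}b_{li}H_i. \tag{9}$$

By Lemmas 2.1(c) and 2.4(b), $B_l-f'(x)$ is an operator-valued positive form.

Third, $Y_l$ and $Y_{l-1}$ agree at $c_1,\dots,c_l$, and $Y_l'=Y_{l-1}'+\psi_l'd_l$. Hence

$$f(x)+Q_l(f\circ Y_l)=r_l+B_ld_l. \tag{10}$$

To prove (i), let $l=k-1\ge1$. Since $l<m$, we have $r_l=-f'(x)d_l$, and (10) gives

$$r_k=\big(B_l-f'(x)\big)d_l+(Q_{l+1}-Q_l)(f\circ Y_l).$$

By (8) and (9), both summands are positive forms of weight $l+1=k$.

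For (ii), Lemma 2.1(a) gives

$$f(z_{k-1})-r_k=\sum_{i=k}^{m-1}(Q_{i+1}-Q_i)(f\circ Y_{k-1})+\kappa\,(f\circ Y_{k-1})[\tau_0,\dots,\tau_p].$$

Each term is a positive form, by (8) and Lemma 2.4(a).

For $k<m$, statement (iii) follows from $f'(z_{k-1})-f'(x)=(f'\circ Y_{k-1})[0,1]$. For $k=m$, its first half is (9). Its second half follows from

$$f'(z_{m-1})-B_m=\sum_{i=1}^{m-1}\big(\omega_i(1)-b_{mi}\big)H_i+\omega_m(1)\,(f'\circ Y_{m-1})[c_1,\dots,c_m,1],$$

together with Lemmas 2.1(c) and 2.4(b). Note that $m\le p-1$.

Finally, the right side of (10) vanishes for $l=m$, so Lemma 2.1(a) gives (7). Any $m$ consecutive $\tau_i$ are distinct and $m<p$, so Lemma 2.4(a) applies. ∎

**Remark 3.2** Write $J_j=f'(y_j)$. For $p=3$ we have $c_2=1/2$ and $x^+=x-J_2^{-1}f(x)$, the midpoint method. For $p=4$ we have $c_2=2/3$ and

$$x^+=x+\tfrac12d_1-(3J_2-J_1)^{-1}f(x),$$

which is Jarratt's method, algorithm (35) of [17].

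For $p=6$, the nodes are $c_{2,3}=(6\mp\sqrt6)/10$, the weights are $w_1=1/9$ and $w_{2,3}=(16\pm\sqrt6)/36$, and $\psi_2(t)=t(t-c_2)/(1-c_2)$. The method reads

$$\begin{cases}
d_1=-J_1^{-1}f(x), & y_2=x+c_2d_1,\\[2pt]
d_2=-\frac1{2c_2}J_1^{-1}(J_2-J_1)d_1, & y_3=x+c_3d_1+\psi_2(c_3)d_2,\\[2pt]
d_3=-B_3^{-1}\Big[f(x)+\sum_{j=1}^3w_jJ_j\big(d_1+\psi_2'(c_j)d_2\big)\Big], & x^+=x+d_1+d_2+d_3,
\end{cases}$$

where $B_3=\frac13(J_1+J_2+J_3)+\frac{\sqrt6}2(J_3-J_2)$.

## 4 Monotone convergence in ordered Banach spaces

In this section $E$ is ordered by a closed cone $K$. We assume that $K$ is *regular*: every increasing sequence with an upper bound converges in norm. Examples are the usual cones of $\mathbb R^N$, $\ell^r$ and $L^r$ for $1\le r<\infty$. A $j$-linear map is *positive* if it sends $K^j$ into $K$. For two such maps, $S\le T$ means that $T-S$ is positive.

We take $f=I-\varphi$ and make the following assumption.

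> **(M$_p$)** There are points $x^0\le\bar x$ with $x^0\le\varphi(x^0)$ and $\varphi(\bar x)\le\bar x$. The map $\varphi$ is of class $C^p$ on an open set containing the order interval $[x^0,\bar x]$, and $\varphi',\dots,\varphi^{(p)}$ are positive on that interval.

The Picard iterates of $x^0$ then increase to the least fixed point $x^*$ in $[x^0,\bar x]$.

To cover singular solutions we treat linear systems as in [6]. Let $T$ be a positive operator, and suppose that $0\le v\le(I-T)u$ for some $u\in K$. The partial sums of $\sum_iT^iv$ increase and are bounded by $u$. Hence

$$d=\sum_{i\ge0}T^iv\quad\text{satisfies}\quad(I-T)d=v,\qquad v\le d\le u. \tag{11}$$

This $d$ is the least nonnegative solution, and it is the one used in (5). When $I-T$ is invertible, it is the ordinary solution.

**Theorem 4.1** *Under (M$_p$), the method $W_p$ started at $x^0$ is well defined and evaluates $f$ and $f'$ only in $[x^0,x^*]$. Its iterates satisfy*

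$$x^n\le\varphi(x^n)\le x^{n+1}\le x^*$$

*and converge to $x^*$. Moreover $v^n\le x^n$ for all $n$, where $v^n$ are the Newton iterates from $x^0$.*

**Proof.** Let $x\in[x^0,x^*]$ with $f(x)\le0$. We show by induction on $k$ that $d_k$ exists, that $d_k\ge0$ and that $z_k\le x^*$.

Suppose this holds for the earlier stages. Then $\Pi_{k-1}\subset[x,x^*]$. Since $f^{(j)}=-\varphi^{(j)}$ for $j\ge2$, every positive form in $d_1,\dots,d_{k-1}$ is $\le0$. Theorem 3.1 therefore gives

$$f(z_{k-1})\le r_k\le0,\qquad f'(z_{k-1})\le A_k\le f'(x)\le I. \tag{12}$$

Put $u=x^*-z_{k-1}\ge0$. Taylor's formula and the positivity of $\varphi''$ give

$$0\le-r_k\le f(x^*)-f(z_{k-1})\le f'(z_{k-1})u\le A_ku. \tag{13}$$

By (11) with $T=I-A_k$, the increment $d_k$ exists and $0\le d_k\le u$. This completes the induction.

Formula (7) now gives $f(x^+)\le0$, so the step can be repeated. Also $d_1\ge-f(x)$ by (11), whence $x^+\ge\varphi(x)$. The increasing sequence $x^n$ thus lies between the Picard iterates and $x^*$. It converges by regularity, and its limit is $x^*$.

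The Newton iterates are covered by the case $p=2$. Suppose that $v=v^n\le x=x^n$. Since $\varphi''$ is positive,

$$z_1=\varphi(x)+\varphi'(x)d_1\ \ge\ \varphi(v)+\varphi'(v)(x-v)+\varphi'(v)d_1=\varphi(v)+\varphi'(v)(z_1-v).$$

In other words, $\varphi(v)-v\le(I-\varphi'(v))(z_1-v)$. By (11), $v^{n+1}\le z_1\le x^{n+1}$. ∎

In particular, every upper bound for the error $x^*-v^n$ of Newton's method also holds for $W_p$. The next theorem shows that the higher order acts from the first step, and not only asymptotically.

**Theorem 4.2** *Assume (M$_p$), and assume that $\varphi^{(p)}$ is increasing on $[x^0,\bar x]$. Suppose that, for some $\theta\in(0,1]$,*

$$\varphi(\bar x)+(\theta^{-1}-1)\big(\varphi(x^0)-x^0\big)\le\bar x. \tag{14}$$

*Then, for every $n\ge0$,*

$$0\le x^*-x^n\le\theta^{\,p^n}(\bar x-x^0).$$

**Proof.** The map $\tilde\varphi=\varphi+(\theta^{-1}-1)(\varphi(x^0)-x^0)$ satisfies (M$_p$) on the same interval. Apply $W_p$ to $\tilde f=I-\tilde\varphi$ from $x^0$, and mark the resulting quantities with a tilde. We prove by induction that

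$$x^n\le\tilde x^n,\qquad -f(x^n)\le-\sigma\tilde f(\tilde x^n),\qquad\text{where }\sigma=\theta^{\,p^n}. \tag{15}$$

This holds for $n=0$, because $f(x^0)=\theta\tilde f(x^0)$.

Assume (15), and suppose that $d_l\le\sigma^l\tilde d_l$ for $l<k$. Each point $x^n+\sum s_ld_l$ of $\Pi_{k-1}$ lies below $\tilde x^n+\sum s_l\tilde d_l$. The maps $\varphi',\dots,\varphi^{(p)}$ are positive and increasing. So if $P$ is a positive form of weight $\nu$, and $\tilde P$ is the same form for the second problem, then $-P\le-\sigma^\nu\tilde P$. Operator-valued forms satisfy $-P\le-\tilde P$.

By Theorem 3.1, together with (15) when $k=1$, we obtain

$$0\le-r_k\le-\sigma^k\tilde r_k,\qquad 0\le I-A_k\le I-\tilde A_k.$$

Comparing the series (11) gives $d_k\le\sigma^k\tilde d_k$. This therefore holds for all $k\le m$. It follows that

$$x^{n+1}-x^n\le\sigma(\tilde x^{n+1}-\tilde x^n),$$

and (7) gives $-f(x^{n+1})\le-\sigma^p\tilde f(\tilde x^{n+1})$. This proves (15) for $n+1$.

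Summing the increments from $n$ onwards, and using $x^0\le\tilde x^i\le\bar x$, gives the estimate. ∎

## 5 Convergence under majorant conditions

The measures in (4) do not depend on the problem. We can therefore compare $f$ with a scalar function, and no order on $E$ is needed.

Let $h$ be a real function of class $C^p$ near $[0,t^*]$. Assume that $h(0)>0$, $h'(0)=-1$ and $h''>0$ on $[0,t^*]$, and that $t^*$ is the smallest positive zero of $h$.

**Theorem 5.1** *Let $f\in C^p(\Omega)$, where $\Omega$ contains the closed ball of radius $t^*$ about $x^0$, and let $f'(x^0)$ be invertible. Suppose that*

$$\|f'(x^0)^{-1}f(x^0)\|\le\theta\,h(0)\quad\text{for some }\theta\in[0,1],$$

*and that*

$$\|f'(x^0)^{-1}f^{(j)}(u)\|\le h^{(j)}(t)\quad\text{whenever }\|u-x^0\|\le t\le t^*,\quad 2\le j\le p. \tag{16}$$

*Then all the operators $A_k$ met by $W_p$ are invertible, and the iterates converge to a zero $x^*$ of $f$ in that ball. The iterates $t^n$ of $W_p$ applied to $h$ from $t^0=0$ increase to $t^*$, and*

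$$\|x^*-x^n\|\le\theta^{\,p^n}(t^*-t^n).$$

**Proof.** We may assume that $f'(x^0)=I$. The map $t\mapsto t+h(t)$ satisfies (M$_p$) on $[0,t^*]$. Thus Theorem 4.1 applies to $\hat f=-h$, whose quantities we mark with a hat, and $t^n$ increases to $t^*$.

If $\hat z_{k-1}<t^*$, then $h'(\hat z_{k-1})<0$ by convexity, so $\hat A_k>0$ by (12). Strict convexity makes the third inequality in (13) strict, so $\hat z_k<t^*$. Hence $\hat A_k>0$ at every stage of every step.

We prove by induction that

$$\|x^n-x^0\|\le t^n,\qquad\|f(x^n)\|\le\sigma\,h(t^n),\qquad\text{where }\sigma=\theta^{\,p^n}. \tag{17}$$

This holds for $n=0$. Assume (17), and suppose that $\|d_l\|\le\sigma^l\hat d_l$ for $l<k$. The point $x^n+\sum s_ld_l$ of $\Pi_{k-1}$ is at distance at most $t^n+\sum s_l\hat d_l\le t^*$ from $x^0$. By (16), a positive form $P$ of weight $\nu$ satisfies $\|P\|\le-\sigma^\nu\hat P$, and an operator-valued one satisfies $\|P\|\le-\hat P$.

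Theorem 3.1, together with (17) when $k=1$, gives

$$\|r_k\|\le-\sigma^k\hat r_k,\qquad\|A_k-f'(x^n)\|\le\hat f'(t^n)-\hat A_k.$$

Integrating (16) for $j=2$ gives $\|I-f'(x^n)\|\le1-\hat f'(t^n)$. Therefore $\|I-A_k\|\le1-\hat A_k<1$. So $A_k$ is invertible, $\|A_k^{-1}\|\le1/\hat A_k$, and $\|d_k\|\le\sigma^k\hat d_k$.

This holds for all $k\le m$. Hence

$$\|x^{n+1}-x^n\|\le\sigma(t^{n+1}-t^n),$$

and (7) gives $\|f(x^{n+1})\|\le\sigma^ph(t^{n+1})$. This proves (17) for $n+1$.

The sequence $x^n$ is thus a Cauchy sequence, and its limit is a zero of $f$ by (17). Summing the increments gives the error bound. ∎

**Corollary 5.2** *If $f$ is of class $C^p$ near a zero $x^*$ and $f'(x^*)$ is invertible, then $W_p$ converges locally to $x^*$ with order at least $p$.*

**Proof.** Choose $R,M>0$ such that the closed ball of radius $2R$ about $x^*$ contains no other zero, and such that for all $x,u$ in this ball

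$$\|f'(x)^{-1}f^{(j)}(u)\|\le M\quad(2\le j\le p),\qquad\|f'(x)^{-1}f(x)\|\le2\|x-x^*\|.$$

Take $h(t)=a-t+M(e^t-1-t)$, with $a>0$ so small that $h$ has a zero $t^*\le R$. If $\|x-x^*\|\le\min(R,a/2)$, Theorem 5.1 applies at $x^0=x$ with $\theta=2\|x-x^*\|/a$. It gives $\|x^+-x^*\|\le R\,(2/a)^p\|x-x^*\|^p$. ∎

**Corollary 5.3** *Let $f$ be given by its Taylor series in the ball $\|x-x^0\|<1/\gamma$, with $f'(x^0)$ invertible and $\|f'(x^0)^{-1}f^{(j)}(x^0)\|\le j!\,\gamma^{j-1}$ for all $j\ge2$. Suppose that*

$$\alpha=\gamma\,\|f'(x^0)^{-1}f(x^0)\|\le\alpha_0=3-2\sqrt2.$$

*Then, for every $p\ge2$, the method $W_p$ converges to a zero $x^*$ of $f$, and*

$$\|x^*-x^n\|\le2^{-n}\Big(\frac{\alpha}{\alpha_0}\Big)^{p^n}\,\frac{1-1/\sqrt2}{\gamma}.$$

**Proof.** Take $h(t)=\alpha_0/\gamma-t+\gamma t^2/(1-\gamma t)$, which has a double zero at $t^*=(1-1/\sqrt2)/\gamma$. Termwise differentiation gives (16) for all $j\ge2$, and we take $\theta=\alpha/\alpha_0$.

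The function $-h'$ is concave and vanishes at $t^*$, so $h(t)\ge-h'(t)(t^*-t)/2$. A Newton step therefore at least halves $t^*-t$. The first stage of $W_p$ is a Newton step and the other increments are nonnegative, so $t^*-t^n\le2^{-n}t^*$. ∎

**Remark 5.4** The constant $\alpha_0$ is the one found for Newton's method in [22], and no method can improve it. For $\alpha>\alpha_0$, the real function $\alpha/\gamma-t+\gamma t^2/(1-\gamma t)$ satisfies the other hypotheses and has no zero in $|t|<1/\gamma$.

## 6 The order barrier

We now show that neither the number of derivative values nor the number of sign conditions in Theorem 4.1 can be reduced. The proof compares two problems that supply the same data, a device from the theory of the order of information [23].

For $2\le q\le\infty$, let $\mathcal M_q$ be the class of $C^\infty$ maps $\varphi:[0,1]\to[0,1]$ whose derivatives of orders $1$ to $q$ are nonnegative. Let $x^*(\varphi)$ be the least fixed point, and let $f=I-\varphi$.

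A *step with $m$ derivative values* is any deterministic rule of the following kind. Given $x$, it reads $f(x)$, $f'(x)$ and at most $m-1$ further values of $f'$, at adaptively chosen points of $[0,1]$, and returns a number $x^+$. No regularity of the rule is assumed.

The step is *monotone on $\mathcal M_q$* if $x^+\le x^*(\varphi)$ whenever $\varphi\in\mathcal M_q$ and $0\le x<x^*(\varphi)$. It has *order $\nu$* if $|x^*-x^+|=O((x^*-x)^\nu)$ as $x\uparrow x^*$, for every $\varphi\in\mathcal M_q$ with $\varphi'(x^*)<1$.

**Theorem 6.1** *Let $m\ge1$, $2\le q\le\infty$ and $p=\min(q,2m)$. The largest order of a step with $m$ derivative values that is monotone on $\mathcal M_q$ is exactly $p$, and $W_p$ attains it.*

*More precisely, there is $c=c(m,q)>0$ such that every such monotone step, applied to $\varphi_0(t)=e^t/4$, satisfies*

$$x^*-x^+\ge c\,(x^*-x)^p\qquad\text{for all }0\le x<x^*.$$

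**Proof.** The method $W_p$ uses $\lceil p/2\rceil\le m$ derivative values. It is monotone on $\mathcal M_q$ by Theorem 4.1, and it has order $p$ by Corollary 5.2.

For the lower bound, run a monotone step on $\varphi_0$, and put $\delta=x^*-x\le1$. Let $y_1=x,y_2,\dots,y_m$ be the points where the derivative is read, with repetitions if there are fewer than $m$. Divide $(x,x^*)$ into $m$ equal open intervals. One of them, $(u,u+\delta/m)$, contains no $y_j$.

We construct a smooth function $\chi$ on $[0,1]$ such that

$$\chi(x)=0,\qquad\chi'(y_j)=0\ \ (1\le j\le m),\qquad|\chi^{(i)}|\le\tfrac18\ \ (0\le i\le q),\qquad\chi(x^*)\ge c\,\delta^p. \tag{18}$$

In both cases below we normalize by $\chi(x)=0$, and $a>0$ is a small constant depending only on $m$ and $q$.

- If $q\le2m$, fix a nonzero smooth function $\zeta\ge0$ supported in $(0,1)$, and set $\chi'(t)=a\,\delta^{q-1}\zeta(m(t-u)/\delta)$. The derivatives of $\chi$ of orders $0$ to $q$ are $O(a)$, and $\chi(x^*)=a\,\delta^qm^{-1}\int\zeta$.
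- If $q>2m$, set $\chi'(t)=a\,(t-x)\prod_{j=2}^m(t-y_j)^2$. All derivatives of this polynomial are $O(a)$ on $[0,1]$, and $\chi'\ge0$ on $[x,x^*]$. On the middle third of $(u,u+\delta/m)$, each linear factor has modulus at least $\delta/(3m)$. Hence $\chi(x^*)\ge a\,(\delta/(3m))^{2m}$.

This proves (18).

The map $\varphi=\varphi_0-\chi$ belongs to $\mathcal M_q$ and satisfies $0<\varphi'<1$. It therefore has a unique fixed point $\tilde x$, and $x<\tilde x$ because $\varphi(x)=\varphi_0(x)>x$. Since $x^*-\varphi(x^*)=\chi(x^*)$, the mean value theorem gives $x^*-\tilde x\ge\chi(x^*)$.

The step receives the same data from $\varphi$ as from $\varphi_0$, so it returns the same $x^+$. Monotonicity for $\varphi$ gives $x^+\le\tilde x\le x^*-c\,\delta^p$. ∎

**Remark 6.2** For $q=2$, the theorem says that no finite number of extra derivative values raises the order of a monotone step above Newton's on all convex problems. For $q=\infty$, it gives the order $2m$, which grows without bound. The theorem concerns steps without memory and with a single function value.

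## 7 Cost and examples

Table 1 lists the work in one iteration. In addition, $W_p$ needs at most $m(m+1)/2$ products of a stored Jacobian with a vector.

| Method | Order | Values of $f$ | Values of $f'$ | Linear solves | Factorizations |
|---|---|---|---|---|---|
| Newton, $W_2$ | 2 | 1 | 1 | 1 | 1 |
| General member of the family (34) in [17] | 4 | 1 | 2 | 3 | 2 |
| Jarratt, $W_4$ | 4 | 1 | 2 | 2 | 2 |
| $W_6$ | 6 | 1 | 3 | 3 | 2 |
| $W_p$, $p\ge3$ | $p$ | 1 | $\lceil p/2\rceil$ | $\lceil p/2\rceil$ | 2 |

Table 1: Work per iteration.

The results below are consequences of the theorems or exact calculations. Rounding errors are not analysed here.

**Problem 1.** Consider the system $x=b+\Psi(x)$ in $\mathbb R^N$. Here $b\ge0$, and $\Psi$ is a polynomial map with nonnegative coefficients and no constant term. If there is a nonnegative solution, then (M$_p$) holds for every $p$ with $x^0=0$. So every $W_p$ increases from $0$ to the least nonnegative solution, including in the singular case.

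If the system $x=b/\theta+\Psi(x)$, with $0<\theta\le1$, has a nonnegative solution $\bar x$, then (14) holds. Componentwise,

$$0\le x^*-x^n\le\theta^{\,p^n}\bar x.$$

**Problem 2.** Consider the discrete Bratu problem $Lx=\lambda e^x$. Here $L$ is an invertible matrix with $L^{-1}\ge0$, and the exponential acts componentwise. Suppose that the problem has a solution $\bar x$ for the parameter $\bar\lambda$, and let $0<\lambda\le\bar\lambda$.

Take $\varphi(x)=\lambda L^{-1}e^x$ and $x^0=0$. Then $\bar x\ge0$, and (14) holds with $\theta=\lambda/\bar\lambda$, because $\lambda e^{\bar x}+(\bar\lambda-\lambda)e^0\le\bar\lambda e^{\bar x}$. Every $W_p$ therefore increases from $0$ to the least solution, and

$$0\le x^*-x^n\le(\lambda/\bar\lambda)^{p^n}\,\bar x.$$

For $\lambda<\bar\lambda$, the error is at most $\varepsilon\bar x$ as soon as $p^n\ge\ln(1/\varepsilon)/\ln(\bar\lambda/\lambda)$. This holds however close $\lambda$ is to $\bar\lambda$, and the size of the system does not enter.

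**Problem 3.** The equation $x=(1+x^2)/2$ has the double root $x^*=1$. By scale invariance, each step of $W_p$ multiplies the error by a constant, which can be computed from $x=0$. For $p=5$ and $p=6$ we find $d_1=1/2$, $d_2=1/8$ and $r_3=-9/128$. The last operator is $B_3=(4-c_3)/8$ for $p=5$, where $c_3=(3+\sqrt3)/6$, and $B_3=3/8$ for $p=6$. Table 2 gives the resulting factors.

| $p$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Error factor | $1/2$ | $1/3$ | $1/4$ | $\approx0.1998$ | $3/16$ |

Table 2: Error reduction per step for problem 3.

In each case the iterates stay below the singular root and ahead of or level with Newton's, as Theorem 4.1 requires.

## References

[1] I. K. Argyros, D. Chen and Q. Qian, The Jarratt method in Banach space setting, *J. Comput. Appl. Math.* 51 (1994), 103–106.

[2] R. P. Brent, Some high-order zero-finding methods using almost orthogonal polynomials, *J. Austral. Math. Soc. Ser. B* 19 (1975), 1–29.

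[3] R. A. Castro Marín, Proof of the Cordero–Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations, arXiv:2611.08801 (2026).

[4] M. J. Colbrook, Adversarial Wronskians: A proof of the Kung–Traub conjecture, arXiv:2610.40660 (2026).

[5] P. J. Davis and P. Rabinowitz, *Methods of Numerical Integration*, 2nd ed., Academic Press, 1984.

[6] J. Esparza, S. Kiefer and M. Luttenberger, Computing the least fixed point of positive polynomial systems, *SIAM J. Comput.* 39 (2010), 2282–2335.

[7] K. Etessami and M. Yannakakis, Recursive Markov chains, stochastic grammars, and monotone systems of nonlinear equations, *J. ACM* 56 (2009), Article 1.

[8] M. S. Floater and T. Lyche, Two chain rules for divided differences and Faà di Bruno's formula, *Math. Comp.* 76 (2007), 867–877.

[9] M. Frontini and E. Sormani, Third-order methods from quadrature formulae for solving systems of nonlinear equations, *Appl. Math. Comput.* 149 (2004), 771–782.

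[10] C.-H. Guo, Monotone convergence of Newton-like methods for M-matrix algebraic Riccati equations, *Numer. Algorithms* 64 (2013), 295–309.

[11] H. H. H. Homeier, A modified Newton method with cubic convergence: the multivariate case, *J. Comput. Appl. Math.* 169 (2004), 161–169.

[12] P. Jarratt, Some fourth order multipoint iterative methods for solving equations, *Math. Comp.* 20 (1966), 434–437.

[13] L. V. Kantorovich and G. P. Akilov, *Functional Analysis*, 2nd ed., Pergamon Press, 1982.

[14] J. F. B. M. Kraaijevanger, Contractivity of Runge–Kutta methods, *BIT* 31 (1991), 482–528.

[15] R. Meersman, Optimal use of information in certain iterative processes, in *Analytic Computational Complexity* (J. F. Traub, ed.), Academic Press, 1976, 109–125.

[16] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, 1970.

[17] M. Ouarit, A. Souissi and M. Ziani, A constructive approach for generating weighted-Newton methods for solving nonlinear systems in Banach spaces, 2014.

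[18] J. R. Sharma, R. K. Guha and R. Sharma, An efficient fourth order weighted-Newton method for systems of nonlinear equations, *Numer. Algorithms* 62 (2013), 307–323.

[19] S. Smale, Newton's method estimates from data at one point, in *The Merging of Disciplines*, Springer, 1986, 185–196.

[20] J. S. Vandergraft, Newton's method for convex operators in partially ordered spaces, *SIAM J. Numer. Anal.* 4 (1967), 406–432.

[21] X. Wang, Convergence on the iteration of Halley family in weak conditions, *Chinese Sci. Bull.* 42 (1997), 552–555.

[22] X. Wang and D. Han, On dominating sequence method in the point estimate and Smale theorem, *Sci. China Ser. A* 33 (1990), 135–144.

[23] H. Woźniakowski, Generalized information and maximal order of iteration for operator equations, *SIAM J. Numer. Anal.* 12 (1975), 121–135.
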